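# A Short Proof of the Graph Model for Quadratic Assignment Problems on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mittelmann, Peng and Wu reformulated the quadratic assignment problem on a hypercube with $n=2^d$ vertices as an integer linear program with $n(n-1)/2$ binary variables and $O(n^3\log n)$ constraints. Their proof quotes a characterization of the hypercube by its 4-cycles. We give a self-contained proof that needs no 4-cycles, no count of distance layers and no inductive construction of an isomorphism. The binary codes are defined by one formula, and the symmetry of a four-point inequality shows that each code occurs once. With its boundary variables made explicit, the published model is exact for $d\ge3$ and infeasible for $d=2$, while six of its constraint families form an exact model for every $d\ge1$. The same argument proves the authors' characterization of the hypercube.

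**Keywords:** Quadratic Assignment Problem (QAP), Integer Linear Program (ILP), Hypercube, Djoković–Winkler Relation

## 1. INTRODUCTION

Given $A,B\in\Re^{n\times n}$, the quadratic assignment problem of Koopmans and Beckmann [4] is

$$\min_{X\in\Pi}\ \mathrm{Tr}(XAX^TB),\tag{1}$$

where $\Pi$ denotes the set of permutation matrices. Throughout, $n=2^d$ with $d\ge1$, and $B$ is the adjacency matrix of the $d$-dimensional hypercube. This case arises when binary codes are assigned to messages sent over a noisy channel [10].

The objective equals $\mathrm{Tr}(A\,X^TBX)$, and $X^TBX$ runs over the adjacency matrices of all hypercubes on $\{1,\dots,n\}$. The main theorem of Mittelmann, Peng and Wu [7, Theorem 4.3] describes these matrices by linear constraints, and so turns (1) into an ILP. It rests on their characterization of the hypercube by distance indicator matrices [7, Theorems 3.8 and 3.9].

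Their proof shows that the constraints force a connected regular graph in which any two adjacent edges lie in a unique 4-cycle. It then quotes a theorem of Laborde and Rao Hebbare [5], also due to Mulder [8]; see [1, Section 1.13]. That theorem remains a standard tool [12, Lemma 2.6]. The proofs of it known to us have three stages:

1. An induction bounds from below the number of neighbors of a vertex that are closer to a fixed root.
2. A count of the distance layers makes this bound tight.
3. A second induction builds the isomorphism. For a layer-by-layer construction under related hypotheses, see [6, Section 6].

Our proof of the ILP theorem omits the reduction to 4-cycles and the first two stages. It replaces the third by an exchange of two roots. We label the vertices from one root and check that *every edge changes exactly one bit*. Read from a second root, this same statement says that *at every vertex, each bit is changed by exactly one edge*. Together they identify the hypercube. The argument works for an abstract symmetric function, so we do not even need to show that the ILP variables describe graph distances.

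Several ingredients are classical. When the function is the graph distance, our Lemma 3.1 says that bipartite interval-regular graphs are hypercubes. This is a form of Foldes' theorem [3]; see Mulder [9]. Labeling a vertex by the neighbors of a root that are closer to it is a standard device, and the four-point inequality is the Djoković–Winkler relation [2, 11]. What we contribute is the exchange argument, which we have not seen used for this purpose, and its direct application to the ILP.

Section 2 records the usual symmetry argument for the multiplicity results of [7]. Section 3 proves the key lemma and the characterization of the hypercube. Section 4 proves the ILP theorem from Lemma 3.1 alone, and Section 5 concludes.

## 2. MULTIPLE OPTIMAL SOLUTIONS

In this section we prove Theorems 2.5 and 2.6 of [7] together. The idea of complementing a fixed set of bits is the one used there, and we include it only for completeness.

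**Theorem 2.1** *For every $A$, problem (1) has at least $n$ optimal solutions. For every pair $(i,j)$, some optimal solution has $x_{ij}=1$.*

**Proof:** Index the rows of $X$, and the rows and columns of $B$, by $\mathbb Z_2^d$. Let $P_c$ be the permutation matrix of the translation $p\mapsto p+c$. Translations preserve adjacency, so $P_c^TBP_c=B$. Hence $P_cX^*$ is optimal whenever $X^*$ is. If column $j$ of $X^*$ has its 1 in row $p$, then column $j$ of $P_cX^*$ has its 1 in row $p+c$. As $c$ varies, this row takes all $n$ values. q.e.d.

## 3. CHARACTERIZING THE HYPERCUBE

In this section graphs are finite, simple and nonempty. We write $N(v)$ for the set of neighbors of $v$, $\triangle$ for symmetric difference and $C(d,l)$ for the binomial coefficient. We view a hypercube as the graph on all subsets of a finite set, where two subsets are adjacent if they differ in one element.

**Lemma 3.1** *Let $G=(V,E)$ be a graph. Let $\delta:V\times V\to\{0,1,2,\dots\}$ be symmetric and vanish exactly on the diagonal. Suppose that for all $r,v\in V$:*

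**H1** *$\delta(r,y)=\delta(r,v)\pm1$ for every $y\in N(v)$;*

**H2** *the minus sign occurs for exactly $\delta(r,v)$ vertices $y\in N(v)$.*

*Then $G$ is a hypercube.*

**Proof:** Fix a root $r$ and give each vertex $v$ the label

$$S(v)=\{a\in N(r):\ \delta(a,v)<\delta(r,v)\}.$$

Since $\delta$ is symmetric, H1 and H2 also apply to its first argument. Thus $|S(v)|=\delta(r,v)$, and $\delta(r,v)-\delta(a,v)$ equals $1$ for $a\in S(v)$ and $-1$ for all other $a\in N(r)$. Consequently, a vertex $a\in N(r)$ lies in $S(v)\triangle S(y)$ if and only if

$$\delta(r,v)+\delta(a,y)\ne\delta(a,v)+\delta(r,y).\tag{2}$$

*Every edge changes one element.* Let $\{v,y\}$ be an edge, say with $\delta(r,y)=\delta(r,v)+1$. For $a\in S(v)$ we have

$$\delta(a,y)\le\delta(a,v)+1=\delta(r,v)<\delta(r,y).$$

So $S(v)\subseteq S(y)$, and the two sizes differ by one. Hence, for any root $r$ and any edge $\{v,y\}$, exactly one $a\in N(r)$ satisfies (2).

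*Every element is changed by one edge.* Relation (2) is unchanged when $(r,a)$ and $(v,y)$ are exchanged. Apply the previous conclusion to the root $v$ and the edge $\{r,a\}$. It shows that for any $v\in V$ and $a\in N(r)$, exactly one $y\in N(v)$ satisfies (2). In other words, $v$ has exactly one neighbor with label $S(v)\triangle\{a\}$.

For all $T\subseteq N(r)$ and $a\in N(r)$, the edges therefore match the vertices labeled $T$ bijectively with those labeled $T\triangle\{a\}$. So all subsets of $N(r)$ occur equally often as labels. The empty set labels only $r$, and hence each subset occurs once. By the two steps above, vertices are adjacent exactly when their labels differ in one element. q.e.d.

A reader interested only in the ILP may now go to Section 4. We next deduce Theorems 3.8 and 3.9 of [7]. Both assume C1 below, a condition that implies C2, and two more conditions that we do not need.

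**Theorem 3.2** *Let $G=(V,E)$ be a graph with $2^d$ vertices such that:*

**C1** *for $l=1,\dots,d$, each vertex has exactly $C(d,l)$ vertices at distance $l$;*

**C2** *any two distinct vertices have either zero or two common neighbors.*

*Then $G$ is the $d$-dimensional hypercube.*

**Proof:** By C1, the graph is connected and $d$-regular. Let $\delta$ be its distance. Fix $r$, and let $D(v)$ be the set of neighbors of $v$ that are closer to $r$ than $v$ is. We first prove the standard bound [1, 8]

$$|D(v)|\ge\delta(r,v).\tag{3}$$

For $v\neq r$, choose $y\in D(v)$. By C2, each $z\in D(y)$ has a second common neighbor $z'\ne y$ with $v$. It lies in $D(v)$, because $\delta(r,z')\le\delta(r,z)+1<\delta(r,v)$. The map $z\mapsto z'$ is injective, because $z$ is the only common neighbor of $y$ and $z'$ other than $v$. Thus $|D(v)|\ge|D(y)|+1$, and (3) follows by induction on $\delta(r,v)$.

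The sum $\sum_v|D(v)|$ counts the edges whose ends have different distances from $r$. Therefore

$$d2^{d-1}=|E|\ \ge\ \sum_v|D(v)|\ \ge\ \sum_v\delta(r,v)=\sum_{l=1}^d l\,C(d,l)=d2^{d-1}.$$

Equality in the first inequality is H1, and equality in the second gives H2. Since $r$ was arbitrary, Lemma 3.1 applies. q.e.d.

We also recover the result of [5, 8] in the form quoted as [7, Theorem 3.6]. Its 4-cycle hypothesis is equivalent to C2.

**Corollary 3.3** *A connected $d$-regular graph with $2^d$ vertices that satisfies C2 is a hypercube.*

**Proof:** The proof of (3) used only connectivity and C2. Let $n_l$ be the number of vertices at distance $l$ from $r$. By (3), $n_l=0$ for $l>d$. For $l<d$, the usual count of edges between consecutive layers gives $(l+1)n_{l+1}\le(d-l)n_l$. Hence $n_l\le C(d,l)$. Since the $n_l$ sum to $2^d$, condition C1 holds. q.e.d.

## 4. THE ILP FORMULATION

In this section we prove the main theorem. We first restate model (15) of [7], with its constraints arranged in two groups. Unless stated otherwise, $i,j,k$ range over $\{1,\dots,n\}$ and $l$ over $\{1,\dots,d-1\}$. The variables are matrices $W^1,\dots,W^d$, with entries $w^l_{ij}$, and nonnegative numbers $t^l_{ijk}$ and $u_{ijk}$. The objective is to minimize $\mathrm{Tr}(AW^1)$.

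The first group is

$$W^1,\dots,W^d\in[0,1]^{n\times n}\text{ are symmetric with zero diagonal},\quad W^1\text{ is binary},\tag{4}$$

$$\sum_{l=1}^d w^l_{ij}=1\qquad(i\ne j),\tag{5}$$

$$w^l_{ik}+w^1_{jk}-1\ \le\ t^l_{ijk}+t^{l-1}_{ikj}\ \le\ \min\{w^l_{ik},w^1_{jk}\},\tag{6}$$

$$0\le t^l_{ijk}\le w^{l+1}_{ij},\tag{7}$$

$$\sum_k t^l_{ijk}=(l+1)\,w^{l+1}_{ij}\qquad(i\ne j),\tag{8}$$

$$\sum_{l=1}^{d-1}\big(t^l_{ijk}+t^l_{ikj}\big)=w^1_{jk}\qquad(i\notin\{j,k\}).\tag{9}$$

The boundary values in (6) are

$$t^0_{iji}=w^1_{ij},\qquad t^0_{ijk}=0\quad(k\ne i).\tag{10}$$

In [7], the value $t^0_{ijk}=0$ is prescribed for "$i\ne j,k$", which we read as $i\notin\{j,k\}$. For nonnegative variables, the other values in (10) are then forced by (6) and (7) with $l=1$ and $j=i$ or $k=i$. In particular, setting every $t^0_{ijk}$ to zero would forbid all edges.

The second group is

$$\sum_{j:\,j\ne i}t^l_{ijk}=(d-l)\,w^l_{ik}\quad(i\ne k),\qquad \sum_{i:\,i\ne j}t^l_{ijk}=C(d-1,l)\,w^1_{jk}\quad(j\ne k),\tag{11}$$

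$$w^{d-1}_{ik}+w^{d-1}_{jk}-1\le u_{ijk}\le\min\{w^{d-1}_{ik},w^{d-1}_{jk}\},\qquad\sum_k u_{ijk}=2w^2_{ij}\qquad(\text{both for }i\ne j),\tag{12}$$

$$\sum_{j:\,j\ne i}u_{ijk}=(d-1)\,w^{d-1}_{ik}\quad(i\ne k),\qquad \sum_{i:\,i\ne j}u_{ijk}=(d-1)\,w^{d-1}_{jk}\quad(j\ne k),\tag{13}$$

$$t^1_{ijk}+u_{ijk}\le w^2_{ij}.\tag{14}$$

We call (4)–(10) the *reduced model* and (4)–(14) the *full model*. Each has $n(n-1)/2$ binary variables and $O(n^3\log n)$ linear constraints.

**Theorem 4.1** *Let $n=2^d$. Consider the reduced model with $d\ge1$, or the full model with $d\ge3$. The matrices $W^1$ that occur in feasible solutions are exactly the matrices $X^TBX$ with $X\in\Pi$. Hence, for every $A$, the ILP is equivalent to problem (1).*

**Proof:** *Every feasible solution gives a hypercube.* We use only (4)–(10). Since $w^1_{jk}$ is binary and $t\ge0$, constraint (6) is the equation

$$t^l_{ijk}+t^{l-1}_{ikj}=w^l_{ik}w^1_{jk}.\tag{15}$$

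Suppose that $W^l$ and $t^{l-1}$ are binary, as they are for $l=1$. Then $t^l$ is binary by (15) and (7). It follows from (7) and (8) that $w^{l+1}_{ij}=\max_k t^l_{ijk}$ is binary too. So all $w$ and $t$ variables are binary.

Let $G$ be the graph with adjacency matrix $W^1$. Put $\delta(i,i)=0$. For $i\ne j$, let $\delta(i,j)$ be the unique index $l\in\{1,\dots,d\}$ with $w^l_{ij}=1$, which exists by (5). This function is symmetric and vanishes only on the diagonal. For $0\le l\le d-1$, relations (15), (7) and (10) give

$$t^l_{ijk}=1\ \Longrightarrow\ k\in N(j),\quad\delta(i,k)=l,\quad\delta(i,j)=l+1.\tag{16}$$

For every vertex $i$ and edge $\{j,k\}$, some $t^l_{ijk}$ or $t^l_{ikj}$ with $0\le l\le d-1$ equals 1. This follows from (9) if $i\notin\{j,k\}$, and from (10) otherwise. By (16), H1 holds. The converse of (16) also holds, since $\delta(i,j)$ and $\delta(i,k)$ leave only one of these variables able to equal 1.

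Constraint (8) now says that a vertex $j$ with $\delta(i,j)=l+1\ge2$ has exactly $l+1$ neighbors $k$ with $\delta(i,k)=l$. If $\delta(i,j)=1$, the only neighbor with a smaller value is $i$, and if $j=i$ there is none. This is H2. By Lemma 3.1, $G$ is a hypercube. It has $2^d$ vertices, so $W^1=X^TBX$ for some $X\in\Pi$.

*Every hypercube gives a feasible solution.* Let $\delta$ be the Hamming distance of a hypercube on $\{1,\dots,n\}$. For $1\le l\le d$, let $w^l_{ij}$ be the indicator of $\delta(i,j)=l$. Let $t^l_{ijk}$ be the indicator of the right side of (16). Then (4), (5), (7) and (10) are immediate. Constraints (6) and (9) hold because $\delta(i,\cdot)$ changes by $\pm1$ along each edge. Constraint (8) counts the bits in which $i$ and $j$ differ. This settles the reduced model.

Now let $d\ge3$. The first equation of (11) counts the bits in which $i$ and $k$ agree. The second counts the codes at distance $l$ from $k$ that agree with $k$ in the bit changed by the edge $\{j,k\}$. Let $k'$ be the complement of $k$, and put $u_{ijk}=t^1_{ijk'}$. Since $w^{d-1}_{ik}=w^1_{ik'}$, constraints (12) and (13) are (6), (8) and (11) with $l=1$ and $k'$ in place of $k$. Here we use that (11) also holds in its excluded diagonal cases, where both sides vanish.

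Finally, each term on the left of (14) is at most $w^2_{ij}$ by (7). The two terms cannot both equal 1, since this would give $1=\delta(i,k)=d-1$. So (14) holds. q.e.d.

The restriction $d\ge3$ for the full model is not stated in [7], but it is necessary. For $d=1$, that model refers to an undefined matrix $W^2$. For $d=2$, a feasible $W^1$ would describe a 4-cycle, by the first half of the proof. Take distinct vertices $i,j$ with a common neighbor $k$. Then (6) and (12) force $t^1_{ijk}=u_{ijk}=1$, which contradicts (14). The full model is therefore infeasible for $d=2$. The reduced model covers both dimensions.

## 5. CONCLUSIONS

The ILP of Mittelmann, Peng and Wu encodes a symmetric function with properties H1 and H2, and an exchange of roots shows that these properties force a hypercube. This proves their reformulation for every $d\ge3$ without quoting any characterization theorem.

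The proof also shows that the variables $u_{ijk}$ and the constraints (11)–(14) are not needed for exactness. They may still strengthen the LP relaxation, a question we have not studied here.
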